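\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\sc The guaranteed gain from clustering Gaussian curves: a phase transition at dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint analysis of many curves is expected to beat separate analysis when some of the curves are alike. We determine how much improvement can be guaranteed. There are $N$ curves, each with $K$ basis coefficients, observed with independent Gaussian errors of known common variance. We consider the estimators whose quadratic risk never exceeds that of least squares. Suppose that $m$ disjoint pairs of curves, of unknown identity, agree up to the noise level, where $3/K\le m\le N/4$. The largest risk reduction that such an estimator can guarantee is, up to universal constants,
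\[
K\,m^{1-2/K}\,(m/N)^{(4/K-1)_+}.
\]
Thus any number of unrelated curves can be added at no cost in order if and only if $K\ge4$. One explicit estimator attains the bound for all $m$. The same critical dimension governs exact clustering. For $K\ge4$, any clustering rule can be made to yield a minimax estimator with an asymptotically negligible loss of accuracy, provided that the number of tied coefficients diverges, however large $N$ is. For $K\le3$ this fails. For $K\ge5$ we also show that fusion with inverse-distance weights is minimax for small tuning parameters, but then guarantees a reduction of at most $8Km/N$.
\end{abstract}

\section{Introduction}

Large health databases make it possible to follow the prevalence of hundreds of diseases over time. The resulting curves can be fitted one by one or jointly. Jadhav et al.\ (2018) analyzed 405 diseases jointly, using a fusion penalty that they call penalization pursuit. A distinctive feature of their pan-disease analysis is that the diseases are not chosen for being related. Cluster sizes are unrestricted, and a disease may stand alone. Their theory keeps the number of diseases fixed.

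This design raises a basic question. Every added disease may be a useful partner for another one, but it also creates chance resemblances. One would like a joint analysis that is never worse than separate analysis, and that profits from the real similarities however many unrelated diseases are present. It is not obvious that such an analysis exists.

Several literatures bear on the question. Shrinkage toward a fixed target dominates least squares in dimension three or more (James \& Stein, 1961). George (1986) showed how to shrink toward many candidate subspaces while remaining minimax; see also Bhagwat et al.\ (2026). The available risk guarantees, however, weaken as the number of candidates grows. For example, mixing projections costs a multiple of the logarithm of their number (Leung \& Barron, 2006). For unknown pairs among $N$ curves with $K$ coefficients each, this bound is informative only if $K\gtrsim\log N$. Multi-task averaging (Blanchard et al., 2024) likewise draws its gains from a large dimension, and cluster-seeking shrinkage (Srinath \& Venkataramanan, 2018) treats a fixed number of clusters. Thresholding can be minimax (Zhou \& Hwang, 2005; Maruyama, 2014), but in fixed dimension consistent selection forces an unbounded maximal risk (Leeb \& P\"otscher, 2008). To our knowledge, the best guaranteed gain from an unknown clustering has not been determined.

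Our goal is to determine it, for independent Gaussian errors of known common variance. Suppose that at least $m$ disjoint pairs of diseases have trends within the noise level of each other, where $3/K\le m\le N/4$. Among estimators that are never worse than least squares, the best guaranteed risk reduction is of order
\begin{equation}\label{rate}
\Gamma=K\,m^{1-2/K}\,(m/N)^{(4/K-1)_+}.
\end{equation}
No separation between clusters is assumed, and the constants do not depend on $N$, $K$ or $m$. Stein's critical dimension for a known target is three. For an unknown partner among arbitrarily many candidates, the critical dimension is four.

The study makes three further contributions. First, the estimator attaining (\ref{rate}) is explicit and needs no tuning. Second, its analysis gives, for $K\ge4$, a many-particle Hardy inequality whose constant is free of the number of particles. In the inequality of Hoffmann-Ostenhof et al.\ (2008) for the sum of inverse squared distances, the constant is of order $1/N$. Third, we derive consequences for exact clustering and for penalization pursuit itself.

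\section{The pan-disease model}

Let $Y_i=B\beta_i+\epsilon_i$, $i=1,\ldots,N$, where $B$ is a $T\times K$ basis matrix with $B'B=I_K$. The errors $\epsilon_i$ are independent $N(0,\sigma^2I_T)$ vectors and $\sigma$ is known. Taking $\sigma$ as the unit, the least squares (OLS) estimates $x_i=B'Y_i$ are sufficient and satisfy
\begin{equation}\label{model}
x_i\sim N(\beta_i,I_K)\quad\text{independently},\qquad i=1,\ldots,N.
\end{equation}
OLS has the constant minimax risk $NK$. For an estimator $\hat\beta=\hat\beta(x)$, put
\[
\gain(\hat\beta,\beta)=NK-E_\beta\|\hat\beta-\beta\|^2 .
\]
We call $\hat\beta$ {\it safe} if its gain is nonnegative for every $\beta\in\mathbb R^{NK}$, that is, if it is minimax.

Diseases $i\ne j$ are {\it linked} if $\|\beta_i-\beta_j\|^2\le K$. Their trends then differ by no more than the root mean squared error of one OLS fit. Let $\cB_m$ be the set of $\beta$ with at least $m\ge1$ disjoint linked pairs. Let $\cB_m^0\subset\cB_m$ be the set with at least $m$ disjoint pairs satisfying $\beta_i=\beta_j$. For instance, $\beta\in\cB_m^0$ whenever $3m$ diseases lie in clusters of size two or more. The {\it guaranteed gain} is
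\[
G=\sup_{\hat\beta\text{ safe}}\ \inf_{\beta\in\cB_m}\gain(\hat\beta,\beta),
\]
and $G^0\ge G$ is defined in the same way with $\cB_m^0$. This formulation follows the restricted minimax problems of Bickel (1984).

\section{Methods}

\subsection{A two-target shrinkage approach}

Put $d=\lceil3/K\rceil$ and $k=dK$, and assume $N\ge2d$. A {\it block} is an ordered tuple $I=(i_1,\ldots,i_d)$ of distinct diseases, and $x_I\in\mathbb R^k$ is its stacked data. For $K\ge3$, a block is a single disease. For $z\in\mathbb R^k$, define
\[
t(z)=1+\frac{\|z\|^2}{k},\qquad
f_\varepsilon=t^{-(k-2)/2}(1+\varepsilon t)^{(k-4)_+/4},\qquad
e(z)=-\frac{(k-2)z}{k+\|z\|^2}.
\]
A block $I$ is {\it active} if $t(x_I-x_A)\le7$ for some block $A$ disjoint from $I$. We call such an $A$ a {\it witness}. Let $\cL$ be the set of active blocks, and let $\cL_{-J}\subset\cL$ be the set computed after deleting the diseases in $J$. For every block $J$, set
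\begin{gather*}
\varepsilon_J=\tfrac1{10}\,(|\cL_{-J}|+4)^{-2/k},\qquad
\psi_J(z)=\sum_{A:\,A\cap J=\emptyset}f_{\varepsilon_J}(z-x_A),\\
a_J=2\nabla\log\psi_J(x_J),\qquad
b_J=\frac1{d\,|\cL_{-J}|}\sum_{I\in\cL_{-J}}\sum_{s=1}^d e\big(x_J-x_{i_s}^{(d)}\big).
\end{gather*}
Here $x_i^{(d)}$ consists of $d$ copies of $x_i$, and $b_J=0$ if $\cL_{-J}$ is empty. Let $h_i$ be the average, over the blocks $J$ containing $i$, of the part of $(a_J+b_J)/2$ that belongs to disease $i$. The proposed estimate is
\begin{equation}\label{est}
\hat\beta_i^*=x_i+h_i,\qquad i=1,\ldots,N.
\end{equation}

\noindent{\bf Rationale}
The term $a_J$ is George's multiple shrinkage with the other observations as targets. It also resembles the kernel empirical Bayes rule of Brown \& Greenshtein (2009). It profits from a close partner unless a crowd of more distant diseases dominates $\psi_J$. In that case the close pair marks the position of the crowd. The term $b_J$ shrinks every disease toward the close pairs, so that the members of the crowd profit instead. For $K\ge4$, what the crowd gains makes up for what the pair loses.

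\subsection{Computation}

The estimate (\ref{est}) involves no iteration and does not use $m$. For $K\ge3$, all sets $\cL_{-j}$ can be read off the graph joining observations at squared distance at most $6K$. The total cost is $O(N^2K)$. For $K\le2$, the cost remains polynomial in $N$.

\section{Analysis of the guaranteed gain}

Theorem 1 in Appendix I shows that (\ref{est}) is safe and attains the order of $G$. For $3/K\le m\le N/4$, this order is as follows.
\begin{center}
\begin{tabular}{ccccc}
\hline
 & $K=1$ & $K=2$ & $K=3$ & $K\ge4$\\
\hline
order of $G$ & $m^2/N^3$ & $m/N$ & $m^{2/3}/N^{1/3}$ & $Km^{1-2/K}$\\
\hline
\end{tabular}
\end{center}
An analyst who knew $m$ tied pairs would gain $mK$ by averaging them. For $K\ge4$, a fraction of order $m^{-2/K}$ of this amount is available without that knowledge. The fraction is bounded below once $K\ge\log m$, whatever $N$ is. Corollary 1 treats larger clusters.

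A birthday calculation explains the number four. Spread $N$ unrelated diseases over a region of width $\rho$. No estimator can gain more than about $N/\rho^2$ on average. Links appear by chance when $\rho^K\approx N^2$, and then $N/\rho^2\approx N^{1-4/K}$. This tends to zero exactly when $K\le3$.

Appendix II concerns exact clustering. Let $q$ be $K$ times the difference between $N$ and the number of clusters. A safe estimator can cluster consistently only if $q\to\infty$. For $K\ge4$ this condition is also sufficient: every consistent rule has a safe version, at the price of a factor $1+O(q^{-1/2})$ in the required separation. For $K\le3$ and separation at most a power of $\log N$, recovering clusters of size two requires $q\gtrsim\log N/\log\log N$.

Appendix III concerns penalization pursuit with $K\ge5$. It is safe for $\lambda\le2(K-4)/N$ and unsafe for $\lambda>4K/N$. Whenever it is safe, its guaranteed gain is at most $8Km/N$, which is $O(N^{-1/2})$ times the optimum.

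\section{Discussion}

In model (\ref{model}), the choice of Jadhav et al.\ not to pre-select related diseases is harmless for the order of the guaranteed gain if at least four coefficients describe each trend. With three or fewer, it costs a power of $N$.

The results have limits. The variance is common and known, and the diseases have independent errors. The constants have not been optimized, and we make no claim about numerical performance. For exact ties, the bounds on $G^0$ differ by a logarithmic factor, although they exhibit the same transition. The estimator in Appendix II involves a Gaussian integral, and we do not address its computation.

\clearpage
\section*{Appendix I: Statistical properties}

Model (\ref{model}) is assumed in all three appendices. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\Delta$ is the Laplacian.

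Call a vector field $h$ {\it regular} if it is bounded and measurable, and each scalar coordinate of $h$ is Lipschitz in the corresponding coordinate of $x$, uniformly in the others. For such a field, the identity of Stein (1981) gives
\begin{equation}\label{stein}
\gain(x+h,\beta)=-E_\beta\,\cS(h),\qquad \cS(h)=\|h\|^2+2\dv h .
\end{equation}
The map $h\mapsto\cS(h)$ is convex. We write $\cS_J$ for the same expression in the variable $x_J$ alone.

The field in (\ref{est}) is regular. Indeed, $\cL_{-J}$, $\varepsilon_J$ and the targets do not involve $x_J$, and the first two derivatives of $f_\varepsilon$ are bounded by multiples of $f_\varepsilon$. The core of the paper is the following deterministic bound.

\begin{lemma}
For every $x$, the field $h$ in (\ref{est}) satisfies
\[
-\cS(h)\ \ge\
\begin{cases}
c\,K\,|\cL|^{1-2/K}, & K\ge4,\\
c\,N^{1-4/K}\,|\cL|^{2/k}, & K\le3.
\end{cases}
\]
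\end{lemma}

\noindent{\sc Proof.}
{\it Step 1: the two building blocks.} Put $p=k/2-1$, $\gamma=(k-4)_+/4$, $w=\varepsilon t/(1+\varepsilon t)$ and $r=p-\gamma w$. View $f=f_\varepsilon$ as a function of $t$. Then
\[
\Delta f=2f'+\frac{4(t-1)}kf'',\qquad tf'=-rf,\qquad t^2f''=\{r^2+r+\gamma w(1-w)\}f .
\]
Consequently
\[
-\frac k4\,\frac{\Delta f}f=\frac{\gamma w(r-1+w)}t+\frac{r^2+r+\gamma w(1-w)}{t^2}.
\]
If $k\ge4$, then $r\ge k/4=\gamma+1$. If $k=3$, then $\gamma=0$ and $r=1/2$. In both cases
\begin{equation}\label{kern}
-\frac{\Delta f}f\ \ge\ \frac{4\gamma^2}k\,\frac{\varepsilon}{1+\varepsilon t}+\frac k{4t^2}\ >\ 0 .
\end{equation}
Direct differentiation also gives
\begin{equation}\label{js}
\|e\|^2+2\dv e=\frac{k-2}{k+\|z\|^2}\left\{\frac{(k+2)\|z\|^2}{k+\|z\|^2}-2k\right\}\le-\frac{(k-2)^2}{k\,t}\le-\frac k{9t}.
\end{equation}

{\it Step 2: assigning the gain to active blocks.} Abbreviate $\psi_I=\psi_I(x_I)$ and put $Q_I=-\Delta\psi_I(x_I)/k$. Then $\cS_I(a_I)=-4kQ_I/\psi_I<0$. By (\ref{js}) and convexity, $\cS_J(b_J)\le0$. Every disease lies in the same number $n_d\le3N^{d-1}$ of blocks, so convexity gives
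\[
\cS(h)\le\frac1{2n_d}\sum_J\{\cS_J(a_J)+\cS_J(b_J)\}.
\]
This proves the lemma if $\cL=\emptyset$. Otherwise, fix a witness $A(I)$ for each $I\in\cL$, and put
\[
\Lambda_I=\sum_{s=1}^d\ \sum_{J:\,J\cap(I\cup A(I))=\emptyset}\frac1{t\big(x_J-x_{i_s}^{(d)}\big)} .
\]
For each $J$ in this sum we have $I\in\cL_{-J}$ and $|\cL_{-J}|\le|\cL|$. Applying (\ref{js}) and exchanging the order of summation yields
\begin{equation}\label{master}
-\cS(h)\ \ge\ \frac{c\,k}{N^{d-1}}\sum_{I\in\cL}\left\{\frac{Q_I}{\psi_I}+\frac{\Lambda_I}{|\cL|}\right\}.
\end{equation}
By (\ref{kern}), the term of the witness alone gives
\begin{equation}\label{wit}
Q_I\ge7^{-k/2}/28,\qquad I\in\cL .
\end{equation}

{\it Step 3: $K\ge4$.} Here $d=1$ and $k=K$. We claim that, for all $t\ge1$,
\begin{equation}\label{split}
f_\varepsilon\ \le\ \frac{200}{K\varepsilon}(-\Delta f_\varepsilon)+\frac{(2\varepsilon^2)^\gamma}t .
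\end{equation}
Write $f_\varepsilon=t^{-1}\{t^{-1}(t^{-1}+\varepsilon)\}^\gamma$. If $K=4$ or $t\ge1/\varepsilon$, the second term on the right suffices. If $K\ge5$ and $t\le1/\varepsilon$, the first term suffices by (\ref{kern}), since $4\gamma^2/K\ge K/100$.

Fix $i\in\cL$. Put $n_i=|\cL_{-i}|+4$, $\varepsilon=\varepsilon_i=n_i^{-2/K}/10$ and $y=\Lambda_i/(\varepsilon n_i)$. Since $\sqrt2/10<1/7$, (\ref{wit}) implies
\[
(2\varepsilon^2)^\gamma=\frac{(\sqrt2\,\varepsilon)^{K/2}}{2\varepsilon^2}\le\frac{14\,Q_i}{\varepsilon^2n_i}.
\]
Sum (\ref{split}) over $j\ne i$. Using $\sum_{j\ne i}1/t(x_i-x_j)\le\Lambda_i+1$ and $\varepsilon n_i\ge1/5$, we obtain
\[
\psi_i\le Q_i\,(270+14y)/\varepsilon .
\]
If $n_i\ge|\cL|$, the $i$th term in (\ref{master}) is therefore at least
\[
\varepsilon\left\{\frac1{270+14y}+y\right\}\ge\frac{\varepsilon}{284}\ge c\,|\cL|^{-2/K},
\]
where we used $n_i\le|\cL|+4\le3|\cL|$.

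It remains to count such $i$. An active $j$ can be missing from $\cL_{-i}$ only if $i\in\{j,A(j)\}$. Hence $\sum_i(|\cL|-|\cL_{-i}|)\le2|\cL|$, and at least half of the $i\in\cL$ have $n_i\ge|\cL|$. This proves the first case.

{\it Step 4: $K\le3$.} Now $k\in\{3,4\}$ and $f_\varepsilon=t^{-p}$ with $p\in\{1/2,1\}$. Fix $I\in\cL$. For each $s\le d$, list all $N$ diseases by increasing distance from $x_{i_s}$. Let $r_{s,\ell}$ be the $\ell$th distance and put $t_{s,\ell}=1+r_{s,\ell}^2/k$.

Given a block $A$, record for each $s$ the rank of its $s$th member in list $s$. Let $\ell$ be the largest of these ranks, attained at $s$. Then $t(x_I-x_A)\ge t_{s,\ell}$, and at most $\ell^{d-1}$ blocks lead to the same $(s,\ell)$. Thus
\[
\psi_I\le\sum_{s=1}^d\sum_{\ell=1}^N\ell^{d-1}\,t_{s,\ell}^{-p}.
\]
Next delete the $2d$ members of $I\cup A(I)$ from list $s$. For $3d\le\ell\le N$, consider the blocks formed from the remaining disease of rank $\ell-2d$ and $d-1$ earlier remaining diseases. There are at least $\binom{\ell-2d-1}{d-1}\ge c\,\ell^{d-1}$ of them, and each satisfies $t(x_J-x_{i_s}^{(d)})\le d\,t_{s,\ell}$. Thus
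\[
\Lambda_I\ge c\sum_{s=1}^d\sum_{\ell=3d}^N\ell^{d-1}\,t_{s,\ell}^{-1}.
\]
The terms of $\psi_I$ with $\ell<3d$ have a bounded sum. H\"older's inequality for the others gives
\[
\psi_I\le C(1+y),\qquad y=N^{d(1-p)}\Lambda_I^{\,p}.
\]
Put $M=|\cL|\,N^{d(1-p)/p}\ge1$. By (\ref{wit}), the term of $I$ in (\ref{master}) is at least
\[
\frac c{1+y}+\frac{y^{1/p}}M\ \ge\ c\,M^{-p/(1+p)},
\]
as one sees by comparing $y$ with $M^{p/(1+p)}$. Summing over $I$ and using $1+p=k/2$ proves the second case. \qed

\begin{theorem}[Guaranteed gain]
Let $1\le m\le N/2$, and let $\Gamma$ be given by (\ref{rate}).
\begin{itemize}
\item[(a)] If $mK\ge3$, then $\hat\beta^*$ is safe and $\gain(\hat\beta^*,\beta)\ge c\,\Gamma$ for all $\beta\in\cB_m$. If $K\ge3$, then also $E_\beta\|\hat\beta_i^*-\beta_i\|^2<K$ for every $i$ and every $\beta$.
\item[(b)] If $m\le N/4$, then $G\le C\,\Gamma$. If $mK\le2$, then $G=0$.
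\item[(c)] If $m\le N/4$, then $G^0\le C\,\Gamma\log(2m)$ for $K\ge4$, and $G^0\le C\,\Gamma\log N$ for $K\le3$.
\end{itemize}
\end{theorem}

\noindent{\sc Proof.}
(a) Safety follows from (\ref{stein}) and Lemma 1. For $K\ge3$, Step 2 shows that $\cS_i(h_i)<0$. Stein's identity in $x_i$ then gives the claim for each disease.

Let $\beta\in\cB_m$, and note that $m\ge d$. The ordered choices of $d$ of the $m$ linked pairs give $m'=m!/(m-d)!\ge c\,m^d$ distinct blocks $I$, formed from the first members of the pairs. Each has a disjoint partner block $A$ with $E\|x_I-x_A\|^2\le3k$. By Markov's inequality, each is active with probability at least $1/2$. Let $X\le m'$ be the number of them that are active. For $0<\alpha\le1$,
\begin{equation}\label{conc}
E|\cL|^\alpha\ge EX^\alpha\ge(m')^{\alpha-1}EX\ge(m')^\alpha/2 .
\end{equation}
Apply Lemma 1, with $\alpha=1-2/K$ for $K\ge4$ and $\alpha=2/k$ for $K\le3$.

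(b) The gain of a safe estimator is nonnegative. Hence every prior $\pi$, with Bayes risk $r(\pi)$, satisfies
\begin{equation}\label{bayes}
G\,\pi(\cB_m)\le NK-r(\pi).
\end{equation}
Under independent priors, a scalar coordinate with prior $N(0,\tau^2)$ contributes $1/(1+\tau^2)$ to the right side.

{\it First prior.} Give $4m$ diseases the prior $N(0,\tau^2I_K)$, where $(1+12\tau)^K=m$. Give the others Gaussian priors with variance tending to infinity. By two applications of Markov's inequality, with probability at least $5/9$, at least $3m$ of the first group lie in the ball of radius $3\tau\sqrt K$.

By the volumetric covering bound, this ball can be divided into at most $(1+12\tau)^K=m$ cells of diameter at most $\sqrt K$. Pairing within cells leaves at most one disease per cell, so it produces at least $m$ linked pairs. Since $(1+12\tau)^2\le145(1+\tau^2)$, (\ref{bayes}) gives $G\le CKm^{1-2/K}$. This settles $K\ge4$. It also settles $K\le3$ when $m\ge cN$.

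{\it Second prior.} Let $K\le3$. Give all diseases the prior $N(0,\rho^2I_K)$, where $\rho$ is an integer with $\rho^K\ge N$. Each of the $\rho^K$ unit cubes in $[0,\rho)^K$ has probability at least $c\rho^{-K}$. So the number of these cubes containing two or more diseases has mean at least $c_1N^2\rho^{-K}$, with $c_1$ universal. Its variance is at most its mean, because multinomial counts are negatively associated (Joag-Dev \& Proschan, 1983).

Take $\rho=\lfloor(c_1N^2/8m)^{1/K}\rfloor$. If $\rho^K<N$, then $m\ge cN$ and the first prior applies. Otherwise the mean is at least $8m$, and Chebyshev's inequality gives $\pi(\cB_m)\ge1/2$. Hence $G\le2NK/\rho^2\le CN^{1-4/K}m^{2/K}$.

{\it The case $mK\le2$.} This is the classical recurrence argument (Brown, 1971). Fix $m$ disjoint pairs. Give the $mK$ coordinates of their differences $(\beta_i-\beta_j)/\sqrt2$ a prior proportional to $\varphi^2$, where $\varphi$ is smooth, compactly supported, and equal to one on the ball of radius $1/\sqrt2$. Give the orthogonal coordinates a Gaussian prior with variance tending to infinity. The van Trees inequality and (\ref{bayes}) give $G\le C\int\|\nabla\varphi\|^2$. In dimension one or two, this integral can be made arbitrarily small.

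(c) We move both priors onto a lattice. For $\rho\ge2$, put $\delta=(2\log\rho)^{-1/2}\le1$, $\tau=\delta\rho\ge1$ and $v=\tau^2/(1+\tau^2)\ge1/2$. Let a scalar coordinate be $\delta Z$, where $P(Z=j)\propto\exp(-j^2/2\rho^2)$ on the integers. Given an observation $x$, its posterior variance is $v+v^2(\log\vartheta)''(vx)$, where by Poisson summation
\[
\vartheta(y)=\sum_{b\in\delta\mathbb Z}e^{-(b-y)^2/2v}\ \propto\ 1+2\sum_{j\ge1}e^{-2\pi^2vj^2/\delta^2}\cos(2\pi jy/\delta).
\]
Thus $|(\log\vartheta)''|\le Ce^{-1/\delta^2}=C\rho^{-2}$. The coordinate therefore contributes at most $C\rho^{-2}\log\rho$ to the analogue of (\ref{bayes}) for $G^0$. The same formula at $y=0$, with $\tau^2$ in place of $v$, shows that $EZ^2\le\rho^2$.

Now use single lattice points as cells. Comparing volumes shows that $\mathbb Z^K$ has at most $(14\rho)^K$ points in the ball of radius $3\rho\sqrt K$. So the first argument in (b) applies with $\rho=m^{1/K}/14$, provided that this is at least $2$. If it is not, fixing $4m$ diseases at zero gives $G^0\le4mK\le CKm^{1-2/K}$. For $K\le3$, every integer point of $[0,\rho)^K$ has probability at least $c\rho^{-K}$, so the second argument applies as well. \qed

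\begin{corollary}[Larger clusters]
Let $K\ge4$, $s\ge2$ and $4ms\le N$. Consider the $\beta$ having $m$ disjoint groups of $s$ mutually linked diseases. The best gain that a safe estimator can guarantee on this set lies between $cKsm^{1-2/K}$ and $CKsm^{1-2/K}$.
\end{corollary}

\noindent{\sc Proof.}
Assign the diseases independently and uniformly to $\lfloor s/2\rfloor$ parts. Apply (\ref{est}) within each part, using OLS in a part of size one. The number of members of a given group in a given part is binomial with mean at least two, so it is at least two with probability at least $1/2$. By Theorem 1(a) and the argument of (\ref{conc}), each part has expected gain at least $cKm^{1-2/K}$. Averaging the estimator over the assignments does not increase its risk.

For the upper bound, use the first prior with $4ms$ diseases and the same $m$ cells. With probability at least $5/9$, at least $3ms$ of these diseases lie in the ball. Forming groups within cells leaves fewer than $ms$ of them unused. \qed

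\medskip
\noindent{\bf A Hardy inequality.} Let $n_r(x)$ be the number of points among $x_1,\ldots,x_N\in\mathbb R^K$ that have another point within distance $r$. For $K\ge4$, all $N\ge2$ and $r>0$, and all smooth compactly supported $\varphi$ on $\mathbb R^{NK}$,
\[
\int\|\nabla\varphi\|^2\ \ge\ \frac{cK^2}{r^2}\int n_r^{1-2/K}\varphi^2 .
\]
For $r^2=6K$ this follows from Lemma 1 and the identity
\[
0\le\int\|2\nabla\varphi-h\varphi\|^2=4\int\|\nabla\varphi\|^2+\int\cS(h)\varphi^2 .
\]
Other $r$ follow by scaling. For $K\le3$, no constant free of $N$ is possible, even with the weight $1\{n_r>0\}$. To see this, let $\varphi^2$ approximate the second prior with $m=1$.

\section*{Appendix II: Clustering with the proposed approach}

Let $\cC(\beta)$ be the partition of the diseases according to the values of $\beta_i$. For a partition $\cC$, let $P_\cC$ be the projection that replaces each $x_i$ by its cluster mean. Put $u_\cC=x-P_\cC x$ and $q(\cC)=(N-|\cC|)K$. The oracle estimate is $P_{\cC(\beta)}x$.

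Let $\mathcal P(m,D)$ be the set of $\beta$ with $m$ clusters of size two, all other clusters of size one, and distinct values at least $D$ apart. We use the following consequence of the Neyman--Pearson lemma. For any event $E$, the function $\beta\mapsto\Phi^{-1}(P_\beta(E))$ is either $1$-Lipschitz or identically infinite, where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Safe clustering]\hfill
\begin{itemize}
\item[(a)] There are universal constants $C_0$ and $q_*$ with the following property. Let $K\ge4$, $q_0\ge q_*$ and $\eta^2=C_0/\sqrt{q_0}$. Let $\hat\cC(x)$ be any measurable clustering rule, and put ${\rm err}(\beta)=P_\beta\{\hat\cC\ne\cC(\beta)\}$. Then there is a safe estimator $\tilde\beta$ such that, whenever $q(\cC(\beta))\ge q_0$,
\[
P_\beta\{\tilde\beta\ne P_{\cC(\beta)}x\}\le7\,{\rm err}\big(\beta/\sqrt{1+\eta^2}\big)+e^{-q_0/130}.
\]
\item[(b)] Let $\hat\beta$ be safe, $1\le m\le N/4$ and $D\ge1$. Let $\pi_0$ be the infimum of $P_\beta\{\cC(\hat\beta)=\cC(\beta)\}$ over $\mathcal P(m,D)$. Then $\pi_0\le\Phi(\sqrt{2mK})$. If $K\le3$ and $\pi_0\ge3/4$, then
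\[
(120\,mD^K)^m\ge N^{4/K-1}/300 .
\]
\end{itemize}
\end{theorem}

To compare the two parts, fix $K$ and take $D=C\sqrt{K+\log N}$. Thresholding the pairwise distances is then consistent as $N\to\infty$. For $K\ge4$, it has a safe consistent version as soon as $m\to\infty$. For $K\le3$, no safe estimator is consistent if $m=o(\log N/\log\log N)$.

\medskip
\noindent{\sc Proof.}
(a) We interpolate between $\hat\beta^*$ and $P_\cC x$. The interpolation adapts the IMS localization formula (see Simon, 1983), and the smoothing device is that of Cohen et al.\ (2019).

Suppose that $q=q(\cC)\ge q_0$ and $\|u_\cC\|^2\le3q/2$. Let $n(i)$ be the size of the cluster of $i$, and write $j\sim i$ for its members. Then
\[
\sum_i\frac1{n(i)}\sum_{j\sim i}\|x_i-x_j\|^2=2\|u_\cC\|^2\le3q,\qquad
\sum_i\Big(1-\frac1{n(i)}\Big)=\frac qK .
\]
An inactive $i$ contributes at least $6K(1-1/n(i))$ to the first sum. So the inactive diseases account for at most half of the second sum, and $|\cL|\ge q/(2K)$. By Lemma 1 and the identity $\cS(-u_\cC)=\|u_\cC\|^2-2q$,
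\begin{equation}\label{both}
\max\{\cS(h),\,\cS(-u_\cC)\}\le-c_0\sqrt{q_0}
\end{equation}
for a universal $c_0>0$. Put $C_0=\pi^2/c_0$.

With $Z$ standard normal in $\mathbb R^{NK}$, define for each $\cC$ with $q(\cC)\ge q_0$
\begin{gather*}
p_\cC(x)=P_Z\Big\{\hat\cC\Big(\frac{x+\eta Z}{\sqrt{1+\eta^2}}\Big)=\cC\Big\},\\
\theta_\cC=\frac\pi{2\eta}\min\Big\{\eta,\ \eta\Phi^{-1}(p_\cC),\ \sqrt{3q(\cC)/2}-\|u_\cC\|\Big\}_+ .
\end{gather*}
The function $\theta_\cC$ is Lipschitz with constant $\pi/(2\eta)$. The open sets $\{\theta_\cC>0\}$ are disjoint, because $p_\cC>1/2$ on them. Put $\alpha_\cC=\sin^2\theta_\cC$ and
\[
\tilde\beta=x+\tilde h,\qquad \tilde h=h-\sum_\cC\alpha_\cC\,(u_\cC+h).
\]
The field $\tilde h$ is regular. Outside the sets $\{\theta_\cC>0\}$, we have $\cS(\tilde h)=\cS(h)\le0$ almost everywhere. On one of these sets, dropping the subscript,
\[
\cS(\tilde h)=\alpha\cS(-u)+(1-\alpha)\cS(h)-\alpha(1-\alpha)\|u+h\|^2-2\nabla\alpha\cdot(u+h).
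\]
Since $\nabla\alpha=2\sqrt{\alpha(1-\alpha)}\,\nabla\theta$, the last two terms add up to at most $4\|\nabla\theta\|^2\le\pi^2/\eta^2=c_0\sqrt{q_0}$. By (\ref{both}), $\tilde\beta$ is safe.

Let $\cC=\cC(\beta)$. Then $\tilde\beta=P_\cC x$ if $p_\cC\ge\Phi(1)$ and $\|u_\cC\|\le\sqrt{3q/2}-\eta$. We have $E_\beta(1-p_\cC)={\rm err}(\beta/\sqrt{1+\eta^2})$ and $\Phi(-1)>1/7$, so Markov's inequality bounds the failure of the first condition. For $q_*$ large, $\eta\le\sqrt q/10$. Since $\|u_\cC\|^2\sim\chi_q^2$, Gaussian concentration bounds the failure of the second by $e^{-q/130}$.

(b) Put $q=mK$ and $v=\tau^2/(1+\tau^2)$. Fix a partition $\cC$ with $m$ pairs and otherwise singletons, and let $V$ be the range of $P_\cC$. A draw $\beta^0\sim N(0,\tau^2P_\cC)$ lies outside $\mathcal P(m,D)$ with probability at most $N^2(D/\tau)^K/2$.

Take $\beta=\beta^0+\zeta$, with $\zeta\perp V$ fixed and $\|\zeta\|^2=2q$. The average risk of $\hat\beta$ along $V$ is at least $(NK-q)v$. Its loss along $V^\perp$ equals $2q$ whenever $\hat\beta\in V$. Letting $\tau\to\infty$, safety and the Lipschitz property give
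\[
q\ge2q\,\Phi\big(\Phi^{-1}(\pi_0)-\sqrt{2q}\big).
\]
Hence $\pi_0\le\Phi(\sqrt{2q})$. This argument works for any fixed partition $\cC$ with $q=q(\cC)>0$.

Now let $K\le3$, $\pi_0\ge3/4$ and $\tau^K=5N^2D^K$. Let $\mathbb Q$ and $\mathbb Q_\cC$ be the laws of $x$ under the priors $N(0,\tau^2I)$ and $N(0,\tau^2P_\cC)$. Then
\[
d\mathbb Q_\cC/d\mathbb Q\le(1+\tau^2)^{q/2}\le(15N^2D^K)^m .
\]
The events $E_\cC=\{\cC(\hat\beta)=\cC,\ \|u_\cC\|^2\ge1/10\}$ are disjoint, and there are at least $(N^2/8m)^m$ of them. Each satisfies
\[
\mathbb Q_\cC(E_\cC)\ge0.9\times0.75-P(\chi_1^2<0.1)\ge0.4 .
\]
On $E_\cC$, we have $\|\hat\beta-vx\|^2\ge v^2\|u_\cC\|^2\ge1/40$. The posterior mean under the prior $N(0,\tau^2I)$ is $vx$, and its Bayes risk is $NKv$. Safety therefore gives
\[
3N^{1-4/K}\ge NK(1-v)\ge E_{\mathbb Q}\|\hat\beta-vx\|^2\ge\frac1{100}\,(120\,mD^K)^{-m}.
\]
This is the claimed inequality. \qed

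\section*{Appendix III: Results for penalization pursuit}

In model (\ref{model}), the estimator of Jadhav et al.\ (2018), with their inverse-distance weights and a fixed $\lambda>0$, is
\[
\hat\beta^\lambda=\mathop{\rm argmin}_b\Big\{\frac12\|x-b\|^2+\lambda\sum_{i<j}\frac{\|b_i-b_j\|}{\|x_i-x_j\|}\Big\}.
\]

\begin{theorem}[Penalization pursuit]
Let $K\ge5$ and $N\ge2$. If $\lambda\le2(K-4)/N$, then $\hat\beta^\lambda$ has positive gain at every $\beta$. Conversely, if $\hat\beta^\lambda$ is safe, then $\lambda\le4K/N$ and, for $1\le m\le N/2$,
\[
\inf_{\beta\in\cB_m^0}\gain(\hat\beta^\lambda,\beta)\le8Km/N .
\]
\end{theorem}

\noindent{\sc Proof.}
For a pair $l=(i,j)$, put $U_lb=(b_i-b_j)/\sqrt2$, $r_l=\|U_lx\|$ and $\nu_l=U_lx/r_l$. Put $a=2/N$ and $\mu=\lambda/a$. Then $U_lU_l'=I_K$ and $a\sum_lU_l'U_l\preceq I$. We use the bound of Casella \& Hwang (1982) for noncentral $\chi_K^2$ variables,
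\begin{equation}\label{chw}
E\,r_l^{-2}\le\frac K{(K-2)\,E\,r_l^2}.
\end{equation}

{\it The divergence.} First replace $\|U_lb\|$ in the penalty by $\rho_l=(\|U_lb\|^2+\delta^2)^{1/2}$, with $\delta>0$. At the minimizer $b$, put $z_l=U_lb/\rho_l$. The residual is
\begin{equation}\label{kkt}
g=x-b=a\mu\sum_lU_l'z_l/r_l .
\end{equation}
Where all $r_l>0$, implicit differentiation gives
\[
(I+H)\frac{\partial b}{\partial x}=I+a\mu\sum_l\frac{U_l'z_l\nu_l'U_l}{r_l^2},\qquad
H=a\sum_l\frac\mu{r_l\rho_l}\,U_l'(I-z_lz_l')U_l .
\]
With $\phi(y)=y/(1+y)$, it follows that $\dv g\ge\tr\phi(H)-a\mu\sum_lr_l^{-2}$.

Let $\Pi_l$ be an orthogonal projection of rank $K-1$ with $\Pi_lz_l=0$. For a unit eigenvector $w$ of $H$, the weights $a\|\Pi_lU_lw\|^2$ sum to at most one. Since $\phi$ is increasing and concave with $\phi(0)=0$,
\[
\phi(w'Hw)\ge a\sum_l\|\Pi_lU_lw\|^2\,\phi\Big(\frac\mu{r_l\rho_l}\Big).
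\]
Summing over an eigenbasis gives $\tr\phi(H)\ge a(K-1)\sum_l\mu/(\mu+r_l\rho_l)$.

Stein's identity applies to $g$. Indeed, almost every coordinate line avoids the sets $\{r_l=0\}$, and both $\|g\|^2$ and the derivatives of $g$ are bounded by multiples of the integrable function $1+\sum_lr_l^{-2}$. As $\delta\to0$, the minimizer converges to $\hat\beta^\lambda$ by strong convexity. Dominated convergence yields
\begin{equation}\label{gl}
\gain(\hat\beta^\lambda,\beta)\ge E\Big[2a\sum_l\Big\{\frac{(K-1)\mu}{\mu+r_l\rho_l}-\frac\mu{r_l^2}\Big\}-\|g\|^2\Big].
\end{equation}
From here on, $b=\hat\beta^\lambda$ and $\rho_l=\|U_lb\|$. Equation (\ref{kkt}) holds with subgradients satisfying $\|z_l\|\le1$ and $z_l'U_lb=\rho_l$.

{\it The residual.} Multiplying (\ref{kkt}) by $g$ gives $\|g\|^2\le a\mu\sum_l(r_l-\rho_l)/r_l$. Also $\|g\|^2\ge a\sum_l\|U_lg\|^2\ge a\sum_l(r_l-\rho_l)^2$. Subtract the second bound from twice the first. With $v_l=r_l^2/\mu$ and $\xi_l=1-r_l(r_l-\rho_l)/\mu$, the result is
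\[
\|g\|^2\le a\mu\sum_l(1-\xi_l^2)/v_l .
\]
Note that $v_l+\xi_l=1+r_l\rho_l/\mu\ge1$. By (\ref{gl}), the gain is at least $a\sum_lE\,T_l$, where
\[
T_l=\frac{2(K-1)}{v_l+\xi_l}+\frac{\mu\xi_l^2}{v_l}-\frac{\mu+2}{v_l}.
\]
The first two terms are convex in $(v_l,\xi_l)$. Let $\bar v=Ev_l\ge K/\mu$ and $\bar\xi=E\xi_l$, so that $\bar v/(\bar v+\bar\xi)\ge1-\mu|\bar\xi|/K$. Jensen's inequality and (\ref{chw}) give
\begin{align*}
\bar v\,E\,T_l&\ge2(K-1)-2\mu|\bar\xi|+\mu\bar\xi^2-\frac{K(\mu+2)}{K-2}\\
&\ge2(K-1)-\mu-\frac{K(\mu+2)}{K-2}.
\end{align*}
The right side is at least $2$ when $\mu\le K-4$. This proves the first claim.

{\it Necessity.} Let $\beta\sim N(0,\tau^2I)$ and $s^2=1+\tau^2$. The average gain is $2E\langle g,x\rangle/s^2-E\|g\|^2$. Since $\sum_ig_i=0$, the Cauchy--Schwarz inequality gives $(E\langle g,x\rangle)^2\le(N-1)Ks^2E\|g\|^2$. Safety therefore forces $E\langle g,x\rangle\le2(N-1)K$.

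By (\ref{kkt}), $\langle g,x\rangle=\lambda\sum_lz_l'\nu_l$. As $\tau\to\infty$, all $r_l\to\infty$ and $g\to0$ in probability, so $z_l'\nu_l\to1$. Bounded convergence gives $\lambda\binom N2\le2(N-1)K$, that is, $\lambda\le4K/N$.

Finally, take $\beta$ with $m$ tied pairs and let all other distances tend to infinity. The gain is at most
\[
2E\langle g,x-\beta\rangle\le2\lambda\sum_lE\,\frac{\|U_l(x-\beta)\|}{r_l}.
\]
Each tied pair contributes one to the sum. The other terms tend to zero by the Cauchy--Schwarz inequality and (\ref{chw}). The infimum of the gain is thus at most $2\lambda m\le8Km/N$. \qed

\end{document}
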